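\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\al}{\alpha}
\newcommand{\D}{\Delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{\pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Ergodic diffusions with unknown sampling times]{Ergodic diffusions with unknown sampling times:\\ asymptotic normality and optimal rates}
\author{Claude}
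\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ergodic diffusion is observed at $n$ closely spaced times, none of which is known. For equidistant times, Eguchi and Masuda proved joint asymptotic normality of estimators of the time scale and of the diffusion and drift parameters. We remove the equidistance. Under a moment bound on the stepsizes alone, we construct jointly asymptotically normal estimators. The drift estimator has the same limit law as with known times, and the diffusion estimator converges at the rate $\sqrt T\log n$, where $T$ is the time horizon. When the stepsizes vary slowly, the rate $\sqrt n$ and the equidistant covariance of the parameter estimators are recovered. Lower bounds for scalar diffusions show that the rate $\sqrt T\log n$ is optimal and that the slow-variation condition is sharp.
\end{abstract}

\maketitle

\section{Introduction}

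Let $X$ be a $d$-dimensional ergodic diffusion solving
\begin{equation}\label{sde}
dX_t=a(X_t,\al)\,dw_t+b(X_t,\theta)\,dt,
\end{equation}
where $w$ is a $d$-dimensional Wiener process and $\theta=(\al,\beta)$ has true value $\theta_0=(\al_0,\beta_0)$. The data are the successive values $X_{t_0},\dots,X_{t_n}$, where $0=t_0<\dots<t_n=T$. The times are nonrandom, may depend on $n$, and are \emph{all unknown}. On average, the stepsizes $h_j=t_j-t_{j-1}$ have the order of an unknown sequence $h=h(n)$ with
\begin{equation}\label{hf}
nh\to\infty,\qquad nh^2\to0 .
\end{equation}
An unknown constant factor in the generator can be absorbed into the $t_j$, so we do not display it.

With a known stepsize, Gaussian quasi-likelihoods estimate $\al$ at rate $\sqrt n$ and $\beta$ at rate $\sqrt T$ \cite{Kes,UY}, and they are efficient \cite{Gob}. See \cite{Ngu} for recent results on the exact likelihood. The closest work to ours is that of Eguchi and Masuda \cite{EM}. They suppose that $h_1=\dots=h_n$, profile out this one unknown number, and obtain joint asymptotic normality at the same rates \cite[Theorems 2.7 and 2.12]{EM}. Irregular sampling has also been studied through a stochastic model for the times. A\"it-Sahalia and Mykland \cite{AM} compute the cost of ignoring or integrating out i.i.d.\ gaps, Duffie and Glynn \cite{DG} use Poisson-type arrivals, and Chorowski and Trabs \cite{CT} treat low-frequency i.i.d.\ gaps of unknown law. We know of no earlier limit theory in which $h_1,\dots,h_n$ are free incidental parameters in the sense of Neyman and Scott \cite{NS}.

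Our aim is to extend the main theorem of \cite{EM} to this situation and to determine what the extension costs. The results are the following.
\begin{itemize}
\item Suppose that the stepsizes are nearly constant over blocks of $k$ observations and that $kh\to\infty$. Then the limit theorem of \cite{EM} persists, with one explicit change in the variance of the time-scale estimator (Theorem \ref{thm1}). Equidistant sampling is included, with $k=n$.
\item Suppose only a fifth-moment bound on the stepsizes. Then $(T,\al,\beta)$ still has a jointly asymptotically normal estimator. There is no loss for $\beta$, and the rate for $\al$ is $\sqrt T\log n$. In the intermediate case $k\to\infty$, $kh\to0$, the rate $\sqrt{Tk}$ is attained (Theorem \ref{thm2}).
\item For $d=1$, the rate $\sqrt T\log n$ is minimax, and so is $\sqrt{Tk}$ when $k\ge\log^4n$ and $kh\to0$. Moreover, $kh\to\infty$ is necessary for a regular estimator to have the covariance found in \cite{EM} (Theorem \ref{thm3}).
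\end{itemize}
The second result rests on an estimating function that pairs the squared increments with a discrete Hilbert transform of the increments.

Section \ref{sec2} introduces the estimators and states their limit laws. Section \ref{sec3} contains the lower bounds, and Section \ref{sec4} the proofs.

We write $\D_jY=Y_{t_j}-Y_{t_{j-1}}$, $f_{j-1}=f(X_{t_{j-1}})$, $A^{\otimes2}=AA^\top$ and $A[B]=\tr(AB^\top)$. An omitted parameter is at its true value. The $L^p(\pr)$ norm is $\|\cdot\|_p$. The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on $n$ nor on the sampling times within the class considered. We write $Y=O_*(y)$ if $\|Y\|_p\lesssim y$ for every $p\ge2$. Finally, $\cC^l$ is the set of $C^l$ functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,l$ grow at most polynomially. A family is \emph{bounded in $\cC^l$} if one polynomial bound serves for all its members.

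\section{Inference with unknown sampling times}\label{sec2}

\subsection{Setup}

The parameter space $\Theta=\Theta_\al\times\Theta_\beta\ni\theta_0$ is a product of bounded convex domains, and $X_0$ is independent of $w$. Let $P_t$ and $\cA$ be the semigroup and the generator of $X$ under $\theta_0$. Put
\[
S=a^{\otimes2},\qquad
q_{\al,\al'}(x)=\frac1d\tr\{S^{-1}(x,\al)S(x,\al')\},\qquad
g_\al(x)=\frac1d\,\partial_\al\log\det S(x,\al),
\]
and abbreviate $q_\al=q_{\al,\al_0}$, $g=g_{\al_0}$. Then $q_{\al_0}=1$ and $\partial_\al q_\al|_{\al_0}=-g$.

\begin{ass}[Smoothness and non-degeneracy]\label{A1}
The coefficients $a,b$ are Lipschitz in $x$, uniformly in $\theta$. The functions $S^{-1}$, $\partial_x^i\partial_\al^la$ and $\partial_x^i\partial_\theta^lb$, for $i\le2$ and $l\le3$, are continuous on $\mathbb R^d\times\overline\Theta$ and of polynomial growth in $x$, uniformly in $\theta$.
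\end{ass}

We refer to Assumption \ref{A1}$^+$ when the condition on $a$ holds for all $i\le4$.

\begin{ass}[Stability]\label{A2}
All moments of $X_0$ are finite. There is a probability measure $\pi$, with full support and finite moments, such that for each $p>0$ and some $C_p$,
\[
|P_tf(x)-\pi(f)|\le C_p(1+t)^{-2}(1+|x|)^{C_p}
\]
for all $t,x$ and all measurable $f$ with $|f|\le1+|\cdot|^p$.
\end{ass}

This is stronger than the law of large numbers assumed in \cite[Theorem 2.7]{EM}; we need a rate because our averages carry arbitrary weights. It holds, for instance, if $S$ is bounded and uniformly elliptic and $x^\top b(x)\le-c|x|+C$ with $c>0$ (see \cite{PV}). It is therefore satisfied under the conditions used in \cite{EM} for convergence of moments.

\begin{ass}[Identifiability]\label{A3}
\leavevmode
\begin{itemize}
\item[(i)] The function $q_\al$ is nonconstant for every $\al\in\overline\Theta_\al\setminus\{\al_0\}$, and $u^\top g$ is nonconstant for every $u\ne0$.
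\item[(ii)] We have $b(\cdot,\al_0,\beta)\ne b(\cdot,\theta_0)$ for every $\beta\in\overline\Theta_\beta\setminus\{\beta_0\}$, and $\Gamma_2=\pi(\partial_\beta b^\top S^{-1}\partial_\beta b)$ is positive definite.
\end{itemize}
\end{ass}

This is the identifiability condition of \cite{EM}, with the local non-degeneracy written out.

We next describe the sampling designs. Fix $\Lambda>1$. Let $\cD_n$ be the set of all $(h_1,\dots,h_n)\in(0,\infty)^n$ with
\[
T\ge nh/\Lambda,\qquad \frac1n\sum_{j=1}^nh_j^5\le(\Lambda h)^5 .
\]
In this class $T\asymp nh$. Neighbouring stepsizes need not be related, and a single stepsize may be arbitrarily small.

For $1\le k\le n$, let $\cP_k$ be the partition of $\{1,\dots,n\}$ into $\lfloor n/k\rfloor$ consecutive blocks of length $k$, the last of which also absorbs the remainder. For a block $B$ put $\tau_B=\sum_{j\in B}h_j$ and $\bar h_B=\tau_B/|B|$. Define $\cD_n(k)\subset\cD_n$ by
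\[
\Lambda^{-1}\le \frac{h_j}h\le\Lambda\quad(j\le n),\qquad
\sum_{j\in B}\Big(\frac{h_j}{\bar h_B}-1\Big)^2\le\Lambda\quad(B\in\cP_k).
\]
The level $\bar h_B$ may jump from one block to the next. When this class is used, $k=k_n$ is known. No estimator uses $h$ or $\Lambda$.

The basic statistic is
\[
\hat h_j(\al)=\frac1dS_{j-1}^{-1}(\al)[(\D_jX)^{\otimes2}].
\]
Given an estimator $\hat\al_n$, we always put $\hat T_n=\sum_j\hat h_j(\hat\al_n)$ and let $\hat\beta_n$ maximize $\HH_{2,n}(\hat\al_n,\cdot)$, where
\[
\HH_{2,n}(\theta)=\sum_{j=1}^n b_{j-1}(\theta)^\top S^{-1}_{j-1}(\al)\Big\{\D_jX-\frac12\hat h_j(\al)b_{j-1}(\theta)\Big\}.
\]
This is the discretized Girsanov log-likelihood, with time read off from the quadratic variation. Extrema and zeros are taken over the closed parameter sets and are selected measurably.

To express the limits, put $K=\pi(g)$, $M_u=a^{-1}(\partial_\al S[u])(a^{-1})^\top$ and $\cE(f,\psi)=\pi(\nabla f^\top S\nabla\psi)$. Define symmetric matrices $\Gamma_1$ and $J$ by
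\[
\Gamma_1[u^{\otimes2}]=\frac12\pi\big(\tr\{(M_u-u^\top K\,I_d)^2\}\big),\qquad
J[u^{\otimes2}]=\cE(u^\top g,u^\top g).
\]
Both are positive definite by Assumption \ref{A3}(i), since $\tr M_u=d\,u^\top g$. For $\gamma\ge0$ and a positive definite $\Gamma$, let
\[
\Sigma(\gamma,\Gamma)=\begin{pmatrix}
2\gamma/d+K^\top\Gamma^{-1}K&-K^\top\Gamma^{-1}&0\\
-\Gamma^{-1}K&\Gamma^{-1}&0\\
0&0&\Gamma_2^{-1}
\end{pmatrix}.
\]
The covariance matrix in \cite[Theorem 2.7]{EM} is $\Sigma(1,\Gamma_1)$.

\subsection{Slowly varying stepsizes}

We apply the profiling of \cite{EM} to each block separately; treating a nuisance quantity as constant on blocks is a familiar device, see e.g.\ \cite{MZ}. Let $\hat\al_n$ maximize
\[
\HH_{1,n}(\al)=-\frac12\sum_{j=1}^n\log\det S_{j-1}(\al)-\frac d2\sum_{B\in\cP_k}|B|\log\Big(\frac1{|B|}\sum_{j\in B}\hat h_j(\al)\Big).
\]

\begin{thm}\label{thm1}
Suppose \eqref{hf}, Assumptions \ref{A1}--\ref{A3}, and $kh\to\infty$. For every sequence of designs in $\cD_n(k)$ with $nT^{-2}\sum_jh_j^2\to\gamma$,
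\[
\bigg(\sqrt n\Big(\frac{\hat T_n}T-1\Big),\ \sqrt n(\hat\al_n-\al_0),\ \hat T_n^{1/2}(\hat\beta_n-\beta_0)\bigg)\cil N\big(0,\Sigma(\gamma,\Gamma_1)\big).
\]
\end{thm}

\begin{rem}
For equidistant times and $k=n$ we have $\gamma=1$, and $\hat\al_n$ and $\hat T_n/n$ are exactly the stepwise estimators of \cite{EM}. If $h_j=h\lambda(j/n)$ with $\lambda$ positive and H\"older continuous of order $s\le1$ on $[0,1]$, we may take $k=\lfloor n^{2s/(2s+1)}\rfloor$. Thus an unknown Lipschitz sampling intensity costs no more, for $\theta$, than an unknown constant one, provided that $nh^{3/2}\to\infty$.
\end{rem}

\subsection{Arbitrary stepsizes}

We use the partition $\cP_m$ and antisymmetric weights $\omega_{ji}$ that vanish unless $i$ and $j$ are distinct elements of the same block $B$. There are two cases.
\begin{itemize}
\item[(H)] The designs lie in $\cD_n$. We take $m=\lceil n^{1/16}\rceil$ and $\omega_{ji}=1/(j-i)$.
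\item[(L)] The designs lie in $\cD_n(k)$, with $k\to\infty$ and $kh\to0$. We take $m=k$ and $\omega_{ji}=\sgn(j-i)-2(j-i)/|B|$.
\end{itemize}
For a function $\psi$ on $\mathbb R^d$ define
\[
U_B(\al,\psi)=\sum_{i,j\in B}\omega_{ji}\,\hat h_j(\al)\,\D_i\psi(X),\qquad
U_n=\sum_{B\in\cP_m}U_B,\qquad G_n(\al)=U_n(\al,g_\al).
\]
Let the pilot estimator $\check\al_n$ minimize $\al\mapsto\sup_{\al'}|U_n(\al,q_{\al,\al'})|$. Let $\hat\al_n$ be a zero of $G_n$ nearest to $\check\al_n$, with $\hat\al_n=\check\al_n$ if there is no zero. The norming is $r_n=A_n/\sqrt{V_n}$, where
\[
A_n=\sum_{i<j}\omega_{ji}h_ih_j,\qquad V_n=\sum_ih_iy_i,\qquad
y_i=c_i^2+\frac2d\sum_j\omega_{ji}^2h_j^2,\qquad c_i=\sum_j\omega_{ji}h_j .
\]

\begin{thm}\label{thm2}
Suppose \eqref{hf} and Assumptions \ref{A1}$^+$, \ref{A2} and \ref{A3}. For every sequence of designs as in {\rm(H)} or {\rm(L)},
\[
\bigg(r_n\Big(\frac{\hat T_n}T-1\Big),\ r_n(\hat\al_n-\al_0),\ \hat T_n^{1/2}(\hat\beta_n-\beta_0)\bigg)\cil N\big(0,\Sigma(0,J)\big).
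\]
Here $r_n\asymp\sqrt T\log n$ in case {\rm(H)} and $r_n\asymp\sqrt{Tk}$ in case {\rm(L)}. Moreover, the statistic
\[
\hat\Omega_n=\sum_{B\in\cP_m}\big\{\partial_\al G_n(\hat\al_n)^{-1}U_B(\hat\al_n,g_{\hat\al_n})\big\}^{\otimes2}
\]
satisfies $r_n^2\hat\Omega_n\cip J^{-1}$.
\end{thm}

In particular $\hat\Omega_n^{-1/2}(\hat\al_n-\al_0)\cil N(0,I)$, so confidence sets require no knowledge of the times. The covariance $\Gamma_2^{-1}$ is the efficient one for known equidistant times \cite{Gob}.

\begin{rem}
The idea behind (H) is as follows. The conditional mean of $\hat h_j(\al)$ is close to $h_jq_\al(X_{t_{j-1}})$, which is unrelated to the path only at $\al=\al_0$. For other $\al$, every recent increment of $\psi(X)$ is correlated with it, and the signal grows like $\sum_{l\le m}1/l$. The unknown stepsizes enter the noise through $(c_i)$. This sequence carries no logarithm, because the Hilbert transform is a bounded operator.
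\end{rem}

\begin{rem}
The theorem holds for every sequence of designs. By conditioning, it therefore covers random times that are independent of $X$ and belong to the class with probability tending to one. For instance, (H) covers $h_j=h\xi_j$ for any positive stationary ergodic sequence $(\xi_j)$ of unknown law with $\E\xi_1^5<\infty$. The exponent $1/16$ was chosen for convenience.
\end{rem}

\section{Lower bounds}\label{sec3}

\begin{ass}\label{A4}
We have $d=1$ and $0<\inf a\le\sup a<\infty$, and the law of $X_0$ does not depend on $\theta$. Assumptions \ref{A1}$^+$ and \ref{A3} hold. Assumption \ref{A2} holds at $(\al,\beta_0)$ for all $\al$ near $\al_0$, with limit $\pi_\al$ and common constants.
\end{ass}

Let $\pr_{\al,\mathbf h}$ be the law of the data under the parameter $(\al,\beta_0)$ and the design $\mathbf h=(h_j)$. We call an estimator $\bar\al_n$ \emph{regular over $\cD_n(k)$ with covariance $\Omega$} if $\sqrt n(\bar\al_n-\al_n)\cil N(0,\Omega)$ under $\pr_{\al_n,\mathbf h_n}$, for every $\al_n=\al_0+u/\sqrt n$ and every sequence $\mathbf h_n\in\cD_n(k)$.

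\begin{thm}\label{thm3}
Suppose \eqref{hf} and Assumption \ref{A4}, and let $\log^4n\le k\le n$.
\begin{enumerate}
\item Let $(\cD,\varrho_n)$ be either $(\cD_n,\sqrt{nh}\log n)$ or $(\cD_n(k),\sqrt{nhk})$. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\bar\al_n}\ \sup_{|\al-\al_0|\le2c/\varrho_n}\ \sup_{\mathbf h\in\cD}\ 
\pr_{\al,\mathbf h}\big(\varrho_n|\bar\al_n-\al|\ge c\big)\ge\frac13,
\]
where the infimum is over all estimators.
\item If an estimator is regular over $\cD_n(k)$ with covariance $\Omega$, then $\Omega-\Gamma_1^{-1}$ is nonnegative definite. It is positive definite if $\liminf kh<\infty$.
\end{enumerate}
\end{thm}

Under Assumption \ref{A4}, Theorems \ref{thm1} and \ref{thm2} also hold along true values $\al_n\to\al_0$ (Section \ref{sec:unif}). Hence the rate in (H), and the rate in (L) for $k\ge\log^4n$, are locally minimax. For $k\ge\log^4n$, a regular estimator with covariance $\Gamma_1^{-1}$ exists \emph{if and only if} $kh\to\infty$.

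\begin{rem}
The proof uses only designs that are constant on blocks. For $k=n$ these are equidistant. So part (2) confirms the efficiency anticipated in \cite[Remark 2.10]{EM}, for $d=1$, for the parameter $\al$, and among regular estimators in the above sense. We do not claim lower bounds for $d\ge2$, optimality of the constant in Theorem \ref{thm2}, or a limit law in the borderline case $kh\asymp1$.
\end{rem}

\section{Proofs}\label{sec4}

\subsection{Preliminaries}

Let $(\mathcal F_t)$ be generated by $X_0$ and $w$, and let $\E_{j-1}$ denote conditioning on $\mathcal F_{t_{j-1}}$. A block $B$ occupies a time interval $[s_B,s_B+\tau_B]$. We put $x_B=X_{s_B}$ and $\E_B=\E(\cdot|\mathcal F_{s_B})$. We also write
\[
\bar f=f-\pi(f),\qquad z_j=h_j^{-1/2}\D_jw,\qquad e_j=|z_j|^2/d-1 .
\]
On $\cD_n$ we have $\sum_jh_j^p\lesssim nh^p$ for $1\le p\le5$, and $\max_jh_j\to0$.

By Assumption \ref{A2}, $\sup_t\|X_t\|_p<\infty$, the measure $\pi$ is invariant, and $\pi(\cA f)=0$ for $f\in\cC^2$. Also $f(X_t)-f(X_s)=O_*(|t-s|^{1/2})$ for $f\in\cC^1$. For a matrix-valued $F\in\cC^0$ and $q=F[S]$, It\^o's formula gives the usual decomposition
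\begin{equation}\label{dec}
F_{j-1}[(\D_jX)^{\otimes2}]=h_jq_{j-1}+\eta_j+\rho_j,\qquad \E_{j-1}\eta_j=0,
\end{equation}
where $\rho_j$ is $\mathcal F_{t_{j-1}}$-measurable and
\begin{equation}\label{dec2}
\rho_j=O_*(h_j^2),\qquad \eta_j=h_j(a^\top Fa)_{j-1}[z_j^{\otimes2}-I_d]+O_*(h_j^{3/2}).
\end{equation}
The leading term of $\eta_j$ is even in $z_j$, and $\D_jX=a_{j-1}\D_jw+O_*(h_j)$. Therefore
\begin{equation}\label{odd}
\E_{j-1}(\eta_j\D_jX)=O_*(h_j^2).
\end{equation}

We use Burkholder's inequality in the form $\|\sum_lY_l\|_p^2\lesssim\sum_l\|Y_l\|_p^2$ for martingale differences and $p\ge2$. Uniformity in parameters comes from the following consequence of Morrey's inequality.
\begin{itemize}
\item[(U)] Let $Y_n$ be random $C^1$ functions on a bounded convex domain. For large $p$, the $L^p$ norm of the $\frac12$-H\"older norm of $Y_n$ is $\lesssim\sup_\vartheta\{\|Y_n(\vartheta)\|_p+\|\partial_\vartheta Y_n(\vartheta)\|_p\}$. If this is bounded in $n$ for every $p$, then pointwise convergence in probability to a nonrandom limit implies uniform convergence, in every $L^p$.
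\end{itemize}
All estimates below are uniform over bounded families of the functions involved.

\begin{lem}\label{mix}
{\rm(a)} Let $f\in\cC^0$. For a nonrandom function $c(t)$, nonrandom numbers $c_l$, and times $0\le s_0<s_1<\cdots$ with gaps at most $1$,
\[
\Big\|\int c(t)\bar f(X_t)dt\Big\|_2^2\lesssim\int c(t)^2dt,\qquad
\Big\|\sum_lc_l\bar f(X_{s_{l-1}})\Big\|_2^2\lesssim\sum_l\frac{c_l^2}{s_l-s_{l-1}} .
\]
If $f\in\cC^2$, then also $\|\int c(t)\,df(X_t)\|_2^2\lesssim\int c(t)^2dt$.

{\rm(b)} If $f\in\cC^2$, then $\E_{j-1}\{\eta_jf(X_t)\}=O_*(h_j^2)$ uniformly in $t\ge t_j$.
\end{lem}

\begin{proof}
(a) Assumption \ref{A2} gives $|\E\bar f(X_s)\bar f(X_t)|\lesssim(1+|t-s|)^{-2}$, and the first bound follows from Young's inequality. For the second, group the indices into the sets $N_i=\{l:s_{l-1}\in[i,i+1)\}$. The same inequality gives the bound $\sum_i(\sum_{l\in N_i}|c_l|)^2$. Now use Cauchy--Schwarz and $\sum_{l\in N_i}(s_l-s_{l-1})\le2$. The third bound follows from the first, It\^o's formula and $\pi(\cA f)=0$.

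(b) We claim that $\{P_sf\}_{s\ge0}$ is bounded in $\cC^2$. On bounded time intervals, the solution $X^x$ started at $x$ is twice differentiable in $x$ in every $L^p$, with polynomial bounds \cite[Section 2.8]{Kry}. This settles $s\le1$. For $s>1$ we use the Bismut--Elworthy--Li formula \cite{EL}:
\[
\partial_{x_i}P_{1/2}\psi(x)=2\,\E\Big\{\psi(X^x_{1/2})\int_0^{1/2}\big(a^{-1}(X_t^x)\partial_{x_i}X_t^x\big)^\top dw_t\Big\},\qquad\psi\in\cC^2 .
\]
It shows that $P_{1/2}$ turns a bound in $\cC^0$ into a bound in $\cC^1$. Differentiating it once more shows that $P_{1/2}$ turns a bound in $\cC^1$ into one in $\cC^2$. Since $\{P_{s-1}f\}_{s>1}$ is bounded in $\cC^0$ by Assumption \ref{A2}, the claim follows.

By the Markov property, replace $f(X_t)$ by $P_{t-t_j}f(X_{t_j})$, and expand around $X_{t_{j-1}}$. The constant term contributes zero. The linear term contributes $O_*(h_j^2)$ by \eqref{odd}, and so does the quadratic remainder by H\"older's inequality.
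\end{proof}

The next lemma reduces both limit theorems to the study of $\hat\al_n$. Put $\varphi=(a^{-1}\partial_\beta b)^\top$, so that $\pi(\varphi^{\otimes2})=\Gamma_2$.

\begin{lem}\label{drift}
Suppose that the designs lie in $\cD_n$ and that $\sqrt T(\hat\al_n-\al_0)\cip0$. Then
\begin{align*}
\frac{\hat T_n}T-1&=\frac1T\sum_jh_je_j-\{K+o_p(1)\}^\top(\hat\al_n-\al_0)+o_p(n^{-1/2}),\\
\hat T_n^{1/2}(\hat\beta_n-\beta_0)&=\Gamma_2^{-1}T^{-1/2}\int_0^T\varphi(X_t)dw_t+o_p(1).
\end{align*}
\end{lem}

\begin{proof}
We have
\begin{equation}\label{euler}
\D_jX=h_jb_{j-1}+\int_{t_{j-1}}^{t_j}a(X_t)dw_t+O_*(h_j^{3/2}).
\end{equation}
With \eqref{dec} and Lemma \ref{mix}(a), this gives, for $f,F\in\cC^0$,
\[
\frac1T\sum_jf_{j-1}^\top\D_jX\cip\pi(f^\top b),\qquad \frac1T\sum_jF_{j-1}[(\D_jX)^{\otimes2}]\cip\pi(F[S]),
\]
and both sequences are $O_*(1)$. By (U), $T^{-1}\sum_j\partial_\al\hat h_j(\al)$ converges uniformly to $\pi(\partial_\al q_\al)$, which is $-K$ at $\al_0$. By \eqref{dec2},
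\[
\sum_j\hat h_j(\al_0)=T+\sum_jh_je_j+O_*\big(\sqrt{nh^3}+nh^2\big).
\]
The first assertion follows, because $h=o(n^{-1/2})$.

Likewise, $T^{-1}\HH_{2,n}$ converges in probability in $C^2(\overline\Theta)$. At $\al=\al_0$ its limit is, up to a constant,
\[
-\tfrac12\pi\big(S^{-1}[\{b(\cdot,\al_0,\beta)-b\}^{\otimes2}]\big).
\]
This has the unique maximizer $\beta_0$, with Hessian $-\Gamma_2$ there. Hence $\hat\beta_n\cip\beta_0$. By \eqref{dec} and \eqref{euler},
\[
\partial_\beta\HH_{2,n}(\theta_0)=\sum_j(\partial_\beta b^\top S^{-1})_{j-1}\{\D_jX-\hat h_j(\al_0)b_{j-1}\}
=\int_0^T\varphi(X_t)dw_t+O_*\big(nh^{3/2}+\sqrt n\,h\big),
\]
and the error is $o_p(\sqrt T)$. Expand $\partial_\beta\HH_{2,n}(\hat\al_n,\hat\beta_n)=0$ around $\theta_0$. The mixed derivative contributes $O_p(T|\hat\al_n-\al_0|)=o_p(\sqrt T)$. Since $\hat T_n/T\cip1$, the second assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

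Note that $k/\sqrt n=kh/\sqrt{nh^2}\to\infty$.

\subsubsection{Consistency}
Put
\[
Y_B(\al)=\frac1{\tau_B}\sum_{j\in B}\hat h_j(\al),\qquad Q_B(\al)=\frac1{\tau_B}\sum_{j\in B}h_jq_\al(X_{t_{j-1}}).
\]
Replacing the block averages in $\HH_{1,n}$ by $Y_B$ changes it by a constant. For $l\le2$ and every $p$, \eqref{dec}, Lemma \ref{mix}(a) and (U) yield
\begin{equation}\label{YQ}
\sup_\al|\partial_\al^l(Y_B-Q_B)|=O_*(k^{-1/2}+h),\qquad
\max_B\Big\|\sup_\al\big|\partial_\al^l\{Q_B-\pi(q_\al)\}\big|\Big\|_p\to0 .
\end{equation}
For the second statement, apply (U) along an arbitrary sequence of blocks and use $\tau_B\asymp kh\to\infty$.

Since $1/q_\al$ has polynomial growth, Jensen's inequality gives $\sup_\al Q_B^{-1}=O_*(1)$. Let $E_n$ be the event that $Y_B\ge Q_B/2$ for all $B$ and $\al$. Markov's inequality gives $\pr(E_n^c)\lesssim n(k^{-1/2}+h)^8\to0$. On $E_n$ we have $Y_B^{-1}\le2Q_B^{-1}$, so \eqref{YQ} and H\"older's inequality imply
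\[
\max_B\E\Big(1_{E_n}\sup_\al\big|\partial_\al^l\{\log Y_B-\log\pi(q_\al)\}\big|\Big)\to0,\qquad l\le2 .
\]
Averaging over blocks, and applying Lemma \ref{mix}(a) and (U) to the determinant term, we find that $n^{-1}\{\HH_{1,n}(\al)-\HH_{1,n}(\al_0)\}$ converges in probability in $C^2(\overline\Theta_\al)$ to
\[
\mathbb Y(\al)=\tfrac12\pi\big(\log\det\{S^{-1}(\cdot,\al)S\}\big)-\tfrac d2\log\pi(q_\al).
\]
As in \cite{EM}, the arithmetic--geometric mean inequality gives $\mathbb Y(\al)\le\frac d2\{\pi(\log q_\al)-\log\pi(q_\al)\}$. This is negative for $\al\neq\al_0$ by strict concavity of the logarithm. Hence $\hat\al_n\cip\al_0$. Direct differentiation gives $-\partial_\al^2\mathbb Y(\al_0)=\Gamma_1$.

\subsubsection{Asymptotic normality}
Fix a direction $u$. In this paragraph a dot denotes the derivative at $\al_0$ in this direction, and $g,K,M$ stand for $u^\top g,u^\top K,M_u$. Let $\eta_j$ and $\dot\eta_j$ be the martingale terms in \eqref{dec} for $\hat h_j(\al_0)$ and for its derivative. Put
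\[
\epsilon_B=\frac1{\tau_B}\sum_{j\in B}\eta_j,\qquad
\dot\epsilon_B=\frac1{\tau_B}\sum_{j\in B}\dot\eta_j,\qquad
\tilde g_B=\frac1{\tau_B}\sum_{j\in B}h_jg_{j-1}.
\]
Then $Y_B=1+\epsilon_B+O_*(h)$ and $\dot Y_B=-\tilde g_B+\dot\epsilon_B+O_*(h)$, where $\epsilon_B,\dot\epsilon_B=O_*(k^{-1/2})$. On $E_n$ we have $Y_B\ge1/2$, so that
\[
\dot Y_B/Y_B=-\tilde g_B+\dot\epsilon_B+\tilde g_B\epsilon_B+O_*(k^{-1}+h).
\]
Since $n/k+nh=o(\sqrt n)$,
\begin{align*}
-\frac2d\dot\HH_{1,n}={}&\sum_B|B|(\dot\epsilon_B+K\epsilon_B)
-\sum_B\sum_{j\in B}\Big(\frac{h_j}{\bar h_B}-1\Big)\bar g_{j-1}\\
&+\sum_B|B|(\tilde g_B-K)\epsilon_B+o_p(\sqrt n).
\end{align*}
By Lemma \ref{mix}(a), the second sum has second moment $\lesssim n/(kh)=o(n)$.

By \eqref{YQ}, the terms of the third sum have $L^2$ norm $o(\sqrt k)$, uniformly in $B$. After conditional centering, their sum is therefore $o_p(\sqrt n)$. Their conditional means are
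\[
\frac{|B|}{\tau_B^2}\sum_{i,j\in B,\ i>j}h_i\,\E_B(\eta_j\bar g_{i-1})=O_*(kh)
\]
by Lemma \ref{mix}(b). These add up to $O_*(nh)$, which is also $o_p(\sqrt n)$.

Insert \eqref{dec2} in the first sum, at a cost $O_*(\sqrt{nh})$. Then replace $h_j/\bar h_B$ by $1$, at a cost $O_*(\sqrt{n/k})$. We obtain
\[
\dot\HH_{1,n}=\sum_j\nu_j+o_p(\sqrt n),\qquad \nu_j=\tfrac12(M_{j-1}-KI_d)[z_j^{\otimes2}-I_d].
\]
Gaussian moments give
\[
\E_{j-1}\nu_j^2=\tfrac12\tr\{(M_{j-1}-KI_d)^2\},\qquad \E_{j-1}(\nu_je_j)=\bar g_{j-1},\qquad \E e_j^2=2/d .
\]
Both $\nu_j$ and $e_j$ are conditionally orthogonal to $\D_jw$. Lemma \ref{mix}(a) and the martingale central limit theorem, whose Lyapunov condition is immediate, now show that
\[
\Big(\frac{\sqrt n}T\sum_jh_je_j,\ \frac1{\sqrt n}\partial_\al\HH_{1,n}(\al_0),\ \frac1{\sqrt T}\sum_j\varphi_{j-1}\D_jw\Big)
\cil N\big(0,\mathrm{diag}(2\gamma/d,\Gamma_1,\Gamma_2)\big).
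\]
Taylor's formula gives $\sqrt n(\hat\al_n-\al_0)=\Gamma_1^{-1}n^{-1/2}\partial_\al\HH_{1,n}(\al_0)+o_p(1)$. Also $\sum_j\varphi_{j-1}\D_jw=\int_0^T\varphi(X_t)dw_t+o_p(1)$. Lemma \ref{drift} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $A_B$ and $V_B$ be the parts of the sums $A_n$ and $V_n$ that come from $B$, and let $\tau_*=\max_B\tau_B$. By antisymmetry,
\begin{equation}\label{anti}
\sum_{i\in B}c_ih_i=0 .
\end{equation}

\subsubsection{The weights}

\begin{lem}\label{weights}
Let $(\ell,\kappa)=(\log n,1)$ in case {\rm(H)} and $(\ell,\kappa)=(k,k)$ in case {\rm(L)}. Then $A_n\asymp\ell nh^2$ and $V_n\asymp\kappa nh^3$, so that $r_n^2\asymp T\ell^2/\kappa$. Moreover,
\begin{gather}
\sum_{i,j}|\omega_{ji}|h_ih_j^l\lesssim h^{l-1}A_n\quad(l=1,2),\qquad
\sum_B\frac{A_B^2}{\tau_B}\lesssim\frac{A_n^2}T,\qquad
\sum_B\frac{V_B^2}{\tau_B}\lesssim\frac{V_n^2}T,\label{w1}\\
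T+n\tau_*^2+m\tau_*=o(r_n^2),\qquad r_n^2=o(n),\qquad\tau_*\to0 .\label{w2}
\end{gather}
\end{lem}

\begin{proof}
The matrices $(|\omega_{ji}|)$ and $(\omega_{ji}^2)$ have row and column sums $\lesssim\ell$ and $\lesssim\kappa$, respectively. The same bounds therefore hold for their operator norms on every sequence space $l^p$. Next,
\[
\|(c_i)\|_{l^5}\lesssim\sqrt\kappa\,n^{1/5}h .
\]
In case (H) this follows, block by block, from M.~Riesz's theorem \cite{Rie} that convolution with $(1/i)_{i\ne0}$ is bounded on $l^p(\mathbb Z)$ for $1<p<\infty$. In case (L), $\omega_{ji}=1-2l/|B|$, where $l\in\{1,\dots,|B|-1\}$ is the residue of $j-i$ modulo $|B|$. Thus $\sum_j\omega_{ji}=0$ and $|c_i|\le\sum_{j\in B}|h_j-\bar h_B|\lesssim\sqrt k\,h$.

It follows that $\|(y_i)\|_{l^{5/2}}\lesssim\kappa n^{2/5}h^2$. H\"older's inequality now gives $V_n\lesssim\kappa nh^3$, $\sum_{i,j}|\omega_{ji}|h_ih_j^l\lesssim\ell nh^{l+1}$, and
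\[
\sum_B\frac{A_B^2}{\tau_B}\le\sum_ih_i\Big(\sum_j|\omega_{ji}|h_j\Big)^2\lesssim\ell^2nh^3,\qquad
\sum_B\frac{V_B^2}{\tau_B}\le\sum_ih_iy_i^2\lesssim\kappa^2nh^5 .
\]
So \eqref{w1} will follow from the lower bounds on $A_n$ and $V_n$.

In case (L), $y_i\gtrsim kh^2$ and $A_B=\bar h_B^2(|B|-1)(|B|-2)/6+O(k^{3/2}h^2)$, which suffices.

In case (H), let $\Pi(l)$ be the sum of $h_ih_j$ over the pairs in a common block with $0<j-i<l$. For $l\le m$, cut the blocks into at most $2n/l$ runs in total, each of length at most $l$. Cauchy--Schwarz applied to the durations of the runs gives $\sum_jh_j^2+2\Pi(l)\ge lT^2/(2n)$. Hence $\Pi(l)\gtrsim lnh^2$ for $l_0\le l\le m$, where $l_0$ depends only on $\Lambda$. Consequently
\[
A_n=\sum_{l\ge2}\frac{\Pi(l)}{l(l-1)}\gtrsim nh^2\log n .
\]
Cauchy--Schwarz also gives $\Pi(l_0)^2\lesssim TV_n$, whence $V_n\gtrsim nh^3$.

Finally, $\tau_*\lesssim m^{4/5}n^{1/5}h\lesssim n^{1/4}h$ in case (H), and $\tau_*\lesssim kh$ in case (L). Together with \eqref{hf}, these bounds give \eqref{w2}.
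\end{proof}

\subsubsection{Expansion on a block}
Put
\[
\zeta_B=\sum_{i\in B}c_i\D_iw+\sum_{i,j\in B}\omega_{ji}h_je_j\D_iw .
\]
This vector is centered and independent of $\mathcal F_{s_B}$. Sign symmetry of each $\D_iw$, the relation $\omega_{ii}=0$ and \eqref{anti} give
\begin{equation}\label{zeta}
\E\zeta_B^{\otimes2}=V_BI_d,\qquad \E\Big\{\zeta_B\sum_{i\in B}(\D_iw)^\top\Big\}=0,\qquad \E|\zeta_B|^4\lesssim V_B^2 .
\end{equation}
The last bound holds because $\zeta_B$ is a Gaussian polynomial of degree three.

\begin{lem}\label{block}
Let $F\in\cC^2$, $\psi\in\cC^4$ and $q=F[S]$, and put
\[
U_B=\sum_{i,j\in B}\omega_{ji}F_{j-1}[(\D_jX)^{\otimes2}]\,\D_i\psi(X).
\]
{\rm(a)} For every $p\ge2$,
\[
\|U_B\|_p^2\lesssim(1+m\tau_*)V_B,\qquad
\Big\|\sum_B\big\{U_B-A_B(\nabla q^\top S\nabla\psi)(x_B)\big\}\Big\|_p=o(A_n).
\]
{\rm(b)} If $F=S^{-1}/d$ and $U_B^0=(\nabla\psi^\top a)(x_B)\zeta_B$, then
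\[
\|U_B-U_B^0\|_2^2\lesssim\tau_*V_B,\qquad\Big\|\sum_B(U_B-U^0_B)\Big\|_2=o(\sqrt{V_n}).
\]
\end{lem}

\begin{proof}
Write $\D_i\psi(X)=\mu_i+\delta_i$, where
\[
\mu_i=\int_{t_{i-1}}^{t_i}(\nabla\psi^\top a)(X_t)dw_t,\qquad \delta_i=\int_{t_{i-1}}^{t_i}\cA\psi(X_t)dt,
\]
and put $Z_j=\sum_i\omega_{ji}\D_i\psi(X)$. Since $\tau_B\le1$ for large $n$, we have $\|Z_j\|_p^2\lesssim\sum_i\omega_{ji}^2h_i$. Therefore
\begin{equation}\label{Z}
\sum_{j\in B}h_j^2\|Z_j\|_p^2\lesssim V_B,\qquad \sum_{j\in B}h_j\|Z_j\|_p\lesssim\sqrt{mV_B}.
\end{equation}
By \eqref{dec}, $U_B=I_B^1+\dots+I_B^6$, where all sums run over $B$ and
\begin{align*}
I^1_B&=\sum_j\rho_jZ_j,& I^2_B&=\sum_{i,j}\omega_{ji}\eta_j\delta_i,& I^3_B&=\sum_{i,j}\omega_{ji}\eta_j\mu_i,\\
I^4_B&=q(x_B)\sum_ic_i\mu_i,& I^5_B&=q(x_B)\sum_ic_i\delta_i,& I^6_B&=\sum_jh_j\{q_{j-1}-q(x_B)\}Z_j .
\end{align*}

\emph{First term.} By \eqref{Z}, $\|I_B^1\|_p\lesssim(V_B\sum_{j\in B}h_j^2)^{1/2}\le\tau_*\sqrt{V_B}$. By Cauchy--Schwarz, the sum of these norms is $\lesssim(V_nnh^2)^{1/2}=o(\sqrt{V_n})$.

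\emph{Second term.} Summing over $j$ first, we get
\[
\|I_B^2\|_p\lesssim\sum_ih_i\Big(\sum_j\omega_{ji}^2h_j^2\Big)^{1/2}\lesssim\sqrt{\tau_*V_B}.
\]
The mean $\E_B(\eta_j\delta_i)$ vanishes for $i<j$. For $i>j$ it is $O_*(h_ih_j^2)$, by Lemma \ref{mix}(b) applied to $\cA\psi\in\cC^2$. Burkholder's inequality over the blocks and \eqref{w1} give
\[
\Big\|\sum_BI_B^2\Big\|_p\lesssim\sqrt{\tau_*V_n}+hA_n=(\sqrt{\tau_*}+hr_n)\sqrt{V_n}=o(\sqrt{V_n}).
\]

\emph{Third and fourth terms.} Split $I_B^3$ according as $i<j$ or $i>j$. Each part is a martingale in the larger index. Two applications of Burkholder's inequality give
\begin{equation}\label{double}
\|I_B^3\|_p^2\lesssim\sum_{i,j\in B}\omega_{ji}^2\|\eta_j\|_{2p}^2\|\mu_i\|_{2p}^2\lesssim V_B .
\end{equation}
Also $\|I_B^4\|_p^2\lesssim V_B$, and $\E_BI_B^3=\E_BI_B^4=0$. Hence the sums over $B$ are $O_*(\sqrt{V_n})$.

\emph{Fifth term.} By \eqref{anti} we may replace $\delta_i$ by $\delta_i-h_i\cA\psi(x_B)=O_*(h_i\sqrt{\tau_*})$. Thus
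\[
\|I_B^5\|_p\lesssim\sqrt{\tau_*}\sum_{i\in B}|c_i|h_i\le\tau_*\sqrt{V_B},
\]
and \eqref{w1} gives $\sum_B\|I_B^5\|_p\lesssim\sqrt{\tau_*}A_n$.

\emph{Sixth term.} By \eqref{Z}, $\|I_B^6\|_p^2\lesssim m\tau_*V_B$. So $\sum_B(I_B^6-\E_BI_B^6)$ has norm $\lesssim\sqrt{m\tau_*V_n}=o(A_n)$. Next,
\[
q_{j-1}-q(x_B)=N_j+O_*(\tau_*),\qquad N_j=\int_{s_B}^{t_{j-1}}(\nabla q^\top a)(X_t)dw_t .
\]
By \eqref{Z} and \eqref{w2}, the remainders contribute in total $\lesssim\tau_*\sum_B\sqrt{mV_B}\le\tau_*\sqrt{nV_n}=o(A_n)$. The It\^o isometry and $N_j\delta_i=O_*(h_i\sqrt{\tau_*})$ give
\[
\E_B\{N_j\D_i\psi(X)\}=1_{\{i<j\}}h_i(\nabla q^\top S\nabla\psi)(x_B)+O_*(h_i\sqrt{\tau_*}).
\]
Multiply by $\omega_{ji}h_j$ and sum. The main terms give $\sum_BA_B(\nabla q^\top S\nabla\psi)(x_B)$, and the errors give $O_*(\sqrt{\tau_*}A_n)$ by \eqref{w1}. Since $\sqrt{V_n}=o(A_n)$, part (a) is proved.

In part (b) we have $q=1$, so $I_B^6=0$. The variables $\mu_i-(\nabla\psi^\top a)(x_B)\D_iw$ and $\eta_j-h_je_j$ are martingale differences of sizes $O_*(\sqrt{\tau_*h_i})$ and $O_*(\sqrt{\tau_*}h_j)$. The argument for \eqref{double} shows that $I_B^3+I_B^4-U_B^0$ is conditionally centered and $O_*(\sqrt{\tau_*V_B})$. Together with the bounds above, this proves the first claim.

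For the second claim it remains to improve the bound on $\sum_BI_B^5$. Let $c(t)=c_i$ on $(t_{i-1},t_i]$ and $C(t)=\int_0^tc$. By \eqref{anti}, $C$ vanishes at the ends of all blocks, so $\int_0^TC^2\le\tau_*^2\int_0^Tc^2\le\tau_*^2V_n$. Integration by parts gives
\[
\sum_BI_B^5=\int_0^Tc(t)\cA\psi(X_t)dt=-\int_0^TC(t)\,d(\cA\psi)(X_t).
\]
By Lemma \ref{mix}(a), its $L^2$ norm is $\lesssim\tau_*\sqrt{V_n}$.
\end{proof}

\subsubsection{Consistency}
By Lemma \ref{block}(a), Lemma \ref{mix}(a) and \eqref{w1}, the sequence $A_n^{-1}\sum_BU_B$ is $O_*(1)$ and converges in probability to $\cE(q,\psi)$. The parameter derivatives of $U_n(\al,q_{\al,\al'})$ and $G_n(\al)$ are finite sums of expressions of the same form. So (U) gives, in probability,
\[
A_n^{-1}U_n(\al,q_{\al,\al'})\to\cE(q_\al,q_{\al,\al'})\ \text{ uniformly},\qquad
A_n^{-1}G_n(\al)\to G(\al):=\cE(q_\al,g_\al)\ \text{ in }C^1 .
\]
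The continuous function $\sup_{\al'}|\cE(q_\al,q_{\al,\al'})|$ vanishes at $\al_0$. Elsewhere it is at least $\cE(q_\al,q_\al)>0$. Hence $\check\al_n\cip\al_0$.

Further, $G(\al_0)=0$ and $\partial_\al G(\al_0)=-J$. On each sufficiently small closed ball around $\al_0$, the map $\al\mapsto\al+J^{-1}G_n(\al)/A_n$ is therefore a contraction of the ball into itself, with probability tending to one. So $G_n$ has a consistent sequence of zeros, and the zero nearest to $\check\al_n$ is consistent as well. Taylor's formula yields
\begin{equation}\label{lin}
r_n(\hat\al_n-\al_0)=\{J+o_p(1)\}^{-1}V_n^{-1/2}G_n(\al_0).
\end{equation}

\subsubsection{Asymptotic normality}
Apply Lemma \ref{block}(b) to each component of $g$. Then $G_n(\al_0)=\sum_BU_B^0+o_p(\sqrt{V_n})$, with $U_B^0$ now a vector. Also
\[
\int_0^T\varphi(X_t)dw_t=\sum_BW_B+O_*(\sqrt{\tau_*T}),\qquad W_B=\varphi(x_B)\sum_{i\in B}\D_iw .
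\]
By \eqref{zeta}, \eqref{w1} and Lemma \ref{mix}(a),
\[
\frac1{V_n}\sum_B\E_B(U_B^0)^{\otimes2}\cip J,\qquad
\frac1T\sum_B\E_BW_B^{\otimes2}\cip\Gamma_2,\qquad \E_B(U_B^0W_B^\top)=0 .
\]
The fourth moments satisfy
\[
V_n^{-2}\sum_B\E|U_B^0|^4+T^{-2}\sum_B\E|W_B|^4\lesssim\tau_*/T\to0 .
\]
Hence $(V_n^{-1/2}G_n(\al_0),\,T^{-1/2}\sum_BW_B)\cil N(0,\mathrm{diag}(J,\Gamma_2))$. Since $T=o(r_n^2)$, \eqref{lin} shows that Lemma \ref{drift} applies. Since $r_n^2=o(n)$, the term $T^{-1}\sum_jh_je_j=O_p(n^{-1/2})$ in that lemma is negligible. The stated limit law follows.

The fourth-moment bound also gives $V_n^{-1}\sum_B(U_B^0)^{\otimes2}\cip J$. By Lemma \ref{block}(a) and (U), $\E\sup_\al|\partial_\al\{U_B(\al,g_\al)\}|^2\lesssim(1+m\tau_*)V_B$. With Lemma \ref{block}(b) and \eqref{w2}, we get
\[
\frac1{V_n}\sum_B|U_B(\hat\al_n,g_{\hat\al_n})-U_B^0|^2=O_p\Big(\frac{1+m\tau_*}{r_n^2}+\tau_*\Big)=o_p(1).
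\]
Since $A_n^{-1}\partial_\al G_n(\hat\al_n)\cip-J$, we conclude that $r_n^2\hat\Omega_n\cip J^{-1}$. \qed

\subsection{Moving true values}\label{sec:unif}

Suppose Assumption \ref{A4}. Let $f_\vartheta(x)$ be jointly continuous and bounded in $\cC^0$. Solutions of \eqref{sde} depend continuously on $\al$ in every $L^p$, so $P^\al_tf_\vartheta(0)$ is continuous in $(\al,\vartheta)$. As $t\to\infty$, it converges uniformly to $\pi_\al(f_\vartheta)$. Hence
\begin{equation}\label{cont}
(\al,\vartheta)\mapsto\pi_\al(f_\vartheta)\ \text{ is continuous.}
\end{equation}
The moment estimates above depend on the true value only through the constants in Assumptions \ref{A1}$^+$ and \ref{A2}. Along true values $\al_n\to\al_0$ they therefore remain valid, and by \eqref{cont} all the laws of large numbers keep their limits. Expanding around $\al_n$ instead of $\al_0$ proves Theorems \ref{thm1} and \ref{thm2} along such sequences.

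\subsection{Proof of Theorem \ref{thm3}}

We put a prior on the design under which a change of $\al$ is largely offset by a change of the stepsizes. Fix a unit vector $u$. For small $\delta$ let $\al(\delta)=\al_0+\delta u$ and
\[
\mathsf g_\delta=\partial_\delta\log S(\cdot,\al(\delta))=u^\top g_{\al(\delta)} .
\]
Coefficients and expectations are now taken at $(\al(\delta),\beta_0)$, and all bounds are uniform in $\delta$.

\subsubsection{One transition}
We use the classical density formula of \cite{DF}, keeping the rescaled bridge as an additional variable as in \cite{RS}. Put $L(x)=\int_0^xdz/a(z)$. Then $Y=L(X)$ solves $dY_t=\mu(Y_t)dt+dw_t$, where $\mu=(b/a-a'/2)\circ L^{-1}$ has at most linear growth. For a step of length $t$ define
\[
Z_s=t^{-1/2}\{Y_{st}-(1-s)Y_0-sY_t\},\qquad0\le s\le1 .
\]
By Girsanov's theorem and It\^o's formula, the pair $(X_t,Z)$ given $X_0=x$ has a density $p_\delta(t;x,y,Z)$ with respect to the product of Lebesgue measure and the Brownian bridge law. With $D=L(y)-L(x)$ and $W=(\mu^2+\mu')/2$, it is given by
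\begin{align*}
\log p_\delta={}&-\frac12\log\{2\pi tS(y)\}-\frac{D^2}{2t}+\int_x^y\Big(\frac b{a^2}-\frac{a'}{2a}\Big)(z)\,dz\\
&-t\int_0^1W\big((1-s)L(x)+sL(y)+\sqrt tZ_s\big)ds .
\end{align*}
This is $C^1$ in $(\delta,t)$.

Evaluate its derivatives at the $j$th transition of a fixed design, so that $t=h_j$. Then $y-x=O_*(\sqrt t)$, $D=\sqrt t\,z_j+O_*(t)$, and
\[
\partial_\delta D=-\frac12\int_x^y\frac{\mathsf g_\delta(z)}{a(z)}dz=-\frac12\mathsf g_\delta(x)D+O_*(t).
\]
The $\delta$-derivative of the third term of $\log p_\delta$ is $O_*(\sqrt t)$. In the last term, the argument of $W$ is a value of the process $Y$, and $\sqrt tZ_s=O_*(1)$. So applying $\partial_\delta$ or $t\partial_t$ to that term gives $O_*(t)$. Hence, for all $t>0$,
\begin{equation}\label{scores}
\begin{aligned}
t\partial_t\log p_\delta&=\tfrac12(z_j^2-1)+O_*(\sqrt t+t),\\
\partial_\delta\log p_\delta&=\tfrac12\mathsf g_\delta(x)(z_j^2-1)+O_*(\sqrt t+t).
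\end{aligned}
\end{equation}
For fixed $x$, the same calculation bounds both scores in $L^2(p_\delta)$, locally uniformly in $(\delta,t)$. By the theorems of Scheff\'e and Vitali, the derivatives of $p_\delta$ are then continuous in $L^1$. We may therefore differentiate $\int p_\delta=1$, and both scores have conditional mean zero.

\subsubsection{The prior}
For the class $\cD_n$, set $k=1$ in what follows. Let $B_1,\dots,B_N$ be the blocks of $\cP_k$. Let
\[
\phi_i=4^{-i}\binom{2i}i\le(i+1)^{-1/2},\qquad \Phi=(\phi_{l-i}1_{\{i\le l\}})_{l,i\le N}.
\]
Since $\sum_i\phi_iz^i=(1-z)^{-1/2}$, the matrix $\Phi^2$ is the partial-sum matrix. This square root is well known; see \cite{HKU} and the references there.

Take $\epsilon\sim N(0,I_N)$ independent of $X$, and $\sigma\in(0,1]$. Set
\[
\lambda=\sigma(1+\log n)^{-1/2},\qquad\xi=\lambda\Phi\epsilon,\qquad h_j=he^{\xi_l}\quad(j\in B_l).
\]
Each $\xi_l$ is centered Gaussian with variance at most $\sigma^2$.

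For $\cD_n$ we use $\E|e^{\xi_l}-1|^5\lesssim\sigma^5$ and Markov's inequality. They show that, for a small fixed $\sigma$, the design lies in $\cD_n$ with probability at least $11/12$. For $\cD_n(k)$ we take $\sigma=1/\log n$. Then $\max_l|\xi_l|\cip0$, so the design lies in $\cD_n(k)$ with probability tending to one. Let $\bar\pr_\delta$ be the resulting mixture law of the data.

\subsubsection{The information bound}
Fix $\varepsilon\in[0,1]$ and put
\[
\Psi_\delta=\varepsilon\log S(\cdot,\al(\delta))+(1-\varepsilon)\delta\,u^\top K,\qquad
v_l=\partial_\delta\Psi_\delta(x_{B_l})=\varepsilon\mathsf g_\delta(x_{B_l})+(1-\varepsilon)u^\top K .
\]
Enlarge the data by the bridges $Z^1,\dots,Z^n$ of all transitions and by the variables $\chi_l=\xi_l+\Psi_\delta(x_{B_l})$. Each $x_{B_l}$ is a coordinate of the data, so the substitution $\xi\mapsto\chi$ has Jacobian one. With respect to a measure free of $\delta$, the enlarged data have density
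\[
f_\delta=\mathfrak p(\xi)\prod_l\prod_{j\in B_l}p_\delta(he^{\xi_l};X_{t_{j-1}},X_{t_j},Z^j),\qquad \xi_l=\chi_l-\Psi_\delta(x_{B_l}),
\]
where $\mathfrak p$ is the density of $\xi$. Thus $\partial_\delta\log f_\delta=\mathsf S_1+\mathsf S_2$, where
\[
\mathsf S_1=\lambda^{-1}\sum_l\epsilon_l(\Phi^{-1}v)_l,\qquad
\mathsf S_2=\sum_l\sum_{j\in B_l}(\partial_\delta-v_l\,t\partial_t)\log p_\delta .
\]

The variable $(\Phi^{-1}v)_l$ depends only on the path $X$ and on $\epsilon_1,\dots,\epsilon_{l-1}$. Hence $\E\mathsf S_1^2=\lambda^{-2}\sum_l\E(\Phi^{-1}v)_l^2$. Since $\Phi^{-1}=\Phi\,\Phi^{-2}$ and $\Phi^{-2}$ takes differences,
\[
(\Phi^{-1}v)_l=\phi_{l-1}v_1+\sum_{i=2}^l\phi_{l-i}(v_i-v_{i-1}).
\]
Given the design, the last sum has the form $\int c(t)\,d\mathsf g_\delta(X_t)$ with $c$ nonrandom. By Lemma \ref{mix}(a), its conditional second moment is $\lesssim\sum_{i=2}^l\phi_{l-i}^2\tau_{B_{i-1}}$. Summing over $l$ gives
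\[
\E\mathsf S_1^2\lesssim\lambda^{-2}(1+\E T)\log n\lesssim\sigma^{-2}nh\log^2n .
\]

Given the design, the terms of $\mathsf S_2$ are martingale differences. By \eqref{scores}, they equal
\[
\tfrac12\{\mathsf g_\delta(X_{t_{j-1}})-v_l\}(z_j^2-1)+O_*\big(\sqrt{h_j}+h_j\big).
\]
Therefore the Fisher information $\mathcal I_\delta=\E(\partial_\delta\log f_\delta)^2$ satisfies
\begin{equation}\label{info}
\mathcal I_\delta^{1/2}\le\Big(\frac12\sum_l\sum_{j\in B_l}\E\{\mathsf g_\delta(X_{t_{j-1}})-v_l\}^2\Big)^{1/2}+C\sigma^{-1}\sqrt{nh}\log n .
\end{equation}
Let $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance. It decreases when data are discarded, and $\|\partial_\delta\sqrt{f_\delta}\|_2=\frac12\mathcal I_\delta^{1/2}$. Hence
\begin{equation}\label{hell}
H(\bar\pr_0,\bar\pr_\delta)\le\frac\delta2\sup_{0\le\delta'\le\delta}\mathcal I_{\delta'}^{1/2}.
\end{equation}

\subsubsection{Proof of part (1)}
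Take $\varepsilon=1$. The double sum in \eqref{info} is $\lesssim\sum_l|B_l|\,\E\tau_{B_l}\lesssim nkh$. So $\mathcal I_\delta\lesssim\varrho_n^2$ for both classes; for $\cD_n(k)$ this uses $k\ge\log^4n$.

Put $\delta=2c/\varrho_n$. For small $c$, \eqref{hell} bounds the total variation distance between $\bar\pr_0$ and $\bar\pr_\delta$ by $1/6$. Under one of these two laws, any estimator then has an error of at least $\delta/2$ with probability at least $5/12$. Removing the designs outside $\cD$ costs at most $1/12$ for large $n$, which leaves $1/3$.

\subsubsection{Proof of part (2)}
The last term in \eqref{info} is $O(\sqrt{nh}\log^2n)=o(\sqrt n)$. Let $R(t)=\pi(\bar{\mathsf g}_0P_t\bar{\mathsf g}_0)$, so that $R(0)=2\Gamma_1[u^{\otimes2}]$. A scalar ergodic diffusion is reversible. By the spectral theorem, $R$ is therefore strictly positive and nonincreasing. Assumption \ref{A2} and \eqref{cont} show that
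\begin{equation}\label{cov}
\E\{\mathsf g_\delta(X_{s+t})-\partial_\delta\Psi_\delta(X_s)\}^2\to(1+\varepsilon^2)R(0)-2\varepsilon R(t)
\end{equation}
as $s\to\infty$ and $\delta\to0$, uniformly for bounded $t$. The left side is bounded in $(s,t,\delta)$.

For the first assertion take $\varepsilon=0$, and use \eqref{cov} with $s=t_{j-1}$ and $t=0$. For the second, pass to a subsequence on which $kh\le C_0$. With prior probability tending to one, all blocks then last at most $3C_0$. Take $\varepsilon=R(3C_0)/R(0)>0$, and use \eqref{cov} with $s=s_{B_l}$ and $s+t=t_{j-1}$. In both cases the limit in \eqref{cov} is at most $(1-\varepsilon^2)R(0)$, and the proportion of indices $j$ for which $s$ is below a fixed level tends to zero in probability. So \eqref{info} gives, for every $x>0$,
\[
\limsup_n\sup_{0\le\delta\le x/\sqrt n}\frac{\mathcal I_\delta}n\le(1-\varepsilon^2)\Gamma_1[u^{\otimes2}].
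\]

Let $\bar\al_n$ be regular with covariance $\Omega$. Convergence along every sequence of designs is uniform over $\cD_n(k)$, so it also holds under the mixtures. Thus $\sqrt n(\bar\al_n-\al_0)$ has limit $N(0,\Omega)$ under $\bar\pr_0$ and limit $N(xu,\Omega)$ under $\bar\pr_{x/\sqrt n}$. The Hellinger distance is lower semicontinuous under weak convergence, so \eqref{hell} yields
\[
H^2\big(N(0,\Omega),N(xu,\Omega)\big)\le\frac{x^2}4(1-\varepsilon^2)\Gamma_1[u^{\otimes2}].
\]
For small $x$ the right side is less than $2$. Since $u$ is arbitrary, $\Omega$ is nonsingular, and the left side equals $2\{1-\exp(-x^2\Omega^{-1}[u^{\otimes2}]/8)\}$. Letting $x\to0$ gives
\[
\Omega^{-1}[u^{\otimes2}]\le(1-\varepsilon^2)\Gamma_1[u^{\otimes2}]
\]
for every unit vector $u$. Both assertions follow. \qed

\end{document}
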